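\documentclass[12pt]{article}
\usepackage[top=1.1in,bottom=1.2in,left=0.8in,right=0.8in]{geometry}
\usepackage{amsmath,amssymb,amsthm,enumitem,booktabs,tabularx,float,cite,hyperref}
\allowdisplaybreaks
\numberwithin{equation}{section}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\G}{\mathcal{G}}
\newcommand{\dd}{\,\mathrm{d}}
\newcommand{\dBL}{d_{\mathrm{BL}}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\one}{\mathbf{1}}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{definition}[theorem]{Definition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{remark}[theorem]{Remark}

\begin{document}
\title{Limits of Deterministic Envelopes for Tamed SGLD:\\
A Sharp Stepsize Threshold in Poisson Regression}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
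A taming denominator that ignores the current mini-batch creates no oracle mean
shift. Zhou and Chen have proposed this as a design principle for stochastic
gradient Langevin dynamics (SGLD). We determine its cost for Poisson regression
with $N$ Gaussian covariates, at fixed temperature and in fixed dimension
$d\ge3$. The critical stepsize is
$\exp(-(2+o(1))\sqrt{\log N\log\log N})$. Above it, every denominator chosen
before the mini-batch is drawn leaves the chain outside the bulk of the Gibbs
law for almost all of the time, even if the denominator uses the whole dataset
and the whole past. Below it, a local hard envelope is accurate. With streaming
data, all such schemes diverge almost surely, however small the stepsize. The
gradient-dependent denominator has no such threshold: its stationary bias is
$O(\sqrt\eta)$ uniformly in $N$. On this convex model, a denominator can be
accurate uniformly in the sample size only if it depends on the current draw.
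\\[0.5em]
\textbf{AMS subject classification:} Primary 65C30; Secondary 60J22, 60J05, 62J12.\\[0.3em]
\textbf{Key Words:} Tamed stochastic gradient Langevin dynamics; deterministic
envelopes; lower bounds; transience; stationary bias.
\end{abstract}

\section{Introduction}

A deterministic denominator must select one scale for all the gradients that the
oracle might return. Consider the update
\begin{equation}\label{eq:det}
 X_{k+1}=X_k-\eta\,\frac{g(X_k,U_{k+1})}{1+\eta^\alpha A_\eta(X_k)}
 +\sqrt{2\beta^{-1}\eta}\,\xi_{k+1}.
\end{equation}
If $\|g(x,U)\|$ is spread over many orders of magnitude, then for any value of
$A_\eta(x)$ nearly every gradient step is negligible or far too long. The
gradient-dependent update
\begin{equation}\label{eq:gd}
 X_{k+1}=X_k-\eta\,\frac{g(X_k,U_{k+1})}{1+\eta^\alpha\|g(X_k,U_{k+1})\|}
 +\sqrt{2\beta^{-1}\eta}\,\xi_{k+1}
\end{equation}
does not face this choice.

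Zhou and Chen~\cite{ZC} showed that \eqref{eq:gd} shifts the conditional mean of
the drift. They proposed localized envelopes in \eqref{eq:det} instead, and
proved stability and stationary consistency for a fixed dataset under polynomial
growth. Later work improves the choice of envelope \cite{ZCproxy,RELTA}. We ask
how far such improvements can go. Can the best deterministic envelope always
match \eqref{eq:gd}, and can its guarantees be made uniform in the sample size?

Both answers are negative for Poisson regression,
\[
 F_N(x)=\frac1N\sum_{i=1}^N\Big(e^{\ip{a_i}{x}}-y_i\ip{a_i}{x}\Big),
 \qquad \pi_N(\mathrm dx)\propto e^{-\beta F_N(x)}\dd x,
\]
with standard Gaussian covariates $a_i\in\R^d$, $d\ge3$. Each loss is convex.
With high probability, $F_N$ is strongly convex and the oracle variance is
bounded on compact sets, both uniformly in $N$. The obstacle is that
$\log\|g(x,U)\|$ fluctuates on the scale $\|x\|$. Put
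\begin{equation}\label{eq:threshold}
 \eta_N(\kappa)=\exp\big(-\kappa\sqrt{\log N\,\log\log N}\big),
\end{equation}
and call a scheme \emph{decoupled} if its denominator is chosen before the
current mini-batch is drawn. We prove four results.

\begin{itemize}
\item With streaming data, every decoupled scheme tends to infinity almost
surely. With $N$ data points, fixed $\eta$ and a fixed distant starting point,
it needs at least order $N/\log N$ steps to reach the bulk
(Theorem~\ref{thm:far}).
\item If $\kappa<2$ and $\eta\ge\eta_N(\kappa)$, every decoupled scheme spends at
most a fraction $N^{-1+\kappa^2/4+o(1)}$ of its time in the bulk. The stationary
bias of every deterministic envelope tends to its largest possible value
(Theorem~\ref{thm:lower}).
\item The constant $2$ is sharp. For $\kappa>2$, a local hard envelope has
vanishing bias at $\eta=\eta_N(\kappa)$ (Theorem~\ref{thm:upper}).
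\item With one sample per step, \eqref{eq:gd} has bias
$O(\eta^{\min\{\alpha,1/2\}})$. The bound, and the number of steps needed to
reach it, do not depend on $N$ (Theorem~\ref{thm:gd}).
\end{itemize}

\paragraph{Relation to earlier work.}
Instability of the untamed Euler step is classical \cite{RT,MSH,HJK}, and taming
removes it for large classes of superlinear drifts \cite{TULA,TUSLA}. The
strongest bound we know for a localized deterministic denominator is that of
RELTA-SGLD \cite{RELTA}, which has first-order Wasserstein bias for oracles with
a radial polynomial leading term. That paper derives the size of its denominator
from a quadratic Lyapunov balance, and notes that this is a sufficient condition
and not a general necessity statement. We know of no earlier result that rules
out all deterministic denominators on a problem where \eqref{eq:gd} succeeds.
Our results do not contradict \cite{ZC,RELTA}, whose constants depend on the
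instance. Remark~\ref{rem:quartic} shows that the finite-$N$ lower bound persists
for objectives that satisfy the drift assumptions of \cite{ZC}.

In optimization, normalization by the sampled gradient is known to be stable
\cite{ES}, also for convex losses of arbitrary growth \cite{MJ}. Patel, Zhang and
Tian \cite{PZT} observed that Poisson regression violates the usual noise
assumptions. The large-$N$ bias of SGLD in \cite{BDM} is a different effect,
since there the target concentrates as $N$ grows. The closest lower bounds in
spirit come from control theory, where multiplicative noise can defeat every
adapted controller of a scalar linear system \cite{RS,DPRZ}.

We borrow three tools: the Lyapunov method for transience \cite{Lamperti},
synchronous coupling with the diffusion as in \cite{DK}, and the observation of
\cite{SSTT} that clipping the gradient of a convex generalized linear loss
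preserves convexity. Table~\ref{tab:comparison} collects the conclusions.

\begin{table}[H]
\centering\small
\begin{tabularx}{\textwidth}{lXX}
\toprule
Regime & Best deterministic envelope & Rule \eqref{eq:gd}, $\alpha=1/2$\\
\midrule
$\eta=\eta_N(\kappa)$, $\kappa>2$ & bias $O(\sqrt\eta\log^8N)$ & bias $O(\sqrt\eta)$\\
$\eta_N(\kappa)\le\eta\le1$, $\kappa<2$ & bias $1-o(1)$, or no invariant law & bias $O(\sqrt\eta)$ for $\eta\le\eta_0$\\
Streaming data & diverges almost surely & bias $O(\sqrt\eta)$ for $\eta\le\eta_0$\\
\bottomrule
\end{tabularx}
\caption{Stationary bias in the bounded-Lipschitz distance, whose maximum is $1$.}
\label{tab:comparison}
\end{table}

\paragraph{Organization.}
Section~\ref{sec:model} fixes the model. Section~\ref{sec:far} treats the far
tail, and Section~\ref{sec:lower} proves the stationary lower bound.
Section~\ref{sec:upper} gives the matching envelope. Section~\ref{sec:gd}
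analyzes \eqref{eq:gd}, and Section~\ref{sec:discussion} states what is not
covered.

\section{Model, Data, and Decoupled Recursions}\label{sec:model}

\subsection{Poisson regression and decoupled schemes}

Fix $d\ge3$, $\beta>0$, $x_*\in\R^d$ and a batch size $B\ge1$. Let $P$ be the law
of $z=(a,y)$, where $a\sim N(0,I_d)$ and, given $a$, the count $y$ is Poisson
with mean $e^{\ip{a}{x_*}}$. Let $P_N$ be the empirical measure of $N$
independent samples $z_i=(a_i,y_i)$. The streaming case is $N=\infty$, with
$P_\infty=P$. Set
\[
 f(x,z)=e^{\ip ax}-y\ip ax,\qquad F_N(x)=P_N[f(x,\cdot)],\qquad
 g(x,U)=\frac1B\sum_{j=1}^B\nabla f(x,z^j),
\]
where $U=(z^1,\dots,z^B)\sim P_N^{\otimes B}$. The symbols $\PP$ and $\E$ refer to
the algorithm, with the data fixed. We take $0<\eta\le1$ and write
$\sigma^2=2\eta/\beta$ and $\ell=\log N$. The standard normal upper tail is
$\bar\Phi$. Constants $c,C>0$ may depend on $d,\beta,x_*,B$ and on fixed
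exponents such as $\alpha$ and $\kappa$. Neither they nor the $o(1)$ terms depend
on $\eta$ or on the scheme, and the constants do not depend on $N$.

\begin{definition}[Decoupled scheme]
A decoupled scheme is a process adapted to a filtration $(\mathcal F_k)$ with
\[
 X_{k+1}=X_k-s_k\,g(X_k,U_{k+1})+\sigma\xi_{k+1},
\]
where $s_k\in(0,\eta]$ is $\mathcal F_k$-measurable and
$(U_{k+1},\xi_{k+1})\sim P_N^{\otimes B}\otimes N(0,I_d)$ is independent of
$\mathcal F_k$.
\end{definition}

This includes \eqref{eq:det} for every $\alpha$ and every measurable
$A_\eta\ge0$, which may depend on the data in any way. Thus global, local, hybrid
and full-gradient envelopes are covered. So are denominators built from past
gradients or from an independent mini-batch.

Bias is measured by
\[
 \dBL(\mu,\nu)=\sup\{|\mu(H)-\nu(H)|:\ 0\le H\le1,\ H\text{ is $1$-Lipschitz}\}.
\]
We write $\bar\mu_n=n^{-1}\sum_{k<n}\mathrm{Law}(X_k)$. For a state $x$ and a
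scale $s$, put
\[
 D=s\,g(x,U),\qquad X'=x-D+\sigma\xi,\qquad \G_sV(x)=\E V(X')-V(x).
\]
Then $\E[V(X_{k+1})\mid\mathcal F_k]=V(X_k)+\G_{s_k}V(X_k)$. We use two Gaussian
facts. If $\nabla V$ is Lipschitz, then
\begin{equation}\label{eq:heat}
 \E V(x+\sigma\xi)-V(x)=\frac{\sigma^2}{2}\int_0^1\E\,\Delta V(x+\sigma\sqrt u\,\xi)\dd u .
\end{equation}
Projecting on the direction of $v$ gives
\begin{equation}\label{eq:push}
 \PP(\|v+\sigma\xi\|>\|v\|+\rho)\ge\bar\Phi(\rho/\sigma),\qquad v\in\R^d,\ \rho\ge0 .
\end{equation}

\subsection{Regular datasets}

The envelope may be tuned to the data, so we need estimates that hold in all
directions at once. Put $m(z)=\|a\|(1+y)$.

\begin{lemma}[Regularity of the data]\label{lem:data}
There is a constant $C_0$ such that, with $\delta_N=C_0\ell/N$, the following
hold with probability tending to one as $N\to\infty$.
\begin{enumerate}[label=\textup{(D\arabic*)},leftmargin=3em]
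\item $P_N(m>e^{C_0\sqrt u})\le C_0e^{-u}$ for all $u\ge0$.
\item $P_N[(1+y)^2e^{\|a\|^2/3}]\le C_0$.
\item For every intersection $S$ of two open or closed half-spaces,
\[
 P_N(a\in S)\le2P(a\in S)+\delta_N,\qquad P(a\in S)\le2P_N(a\in S)+\delta_N .
\]
\item $\max_i\|a_i\|\le\sqrt{2\ell}+C_0$.
\end{enumerate}
Properties \textup{(D1)--(D3)} also hold for $N=\infty$, with $\delta_\infty=0$.
\end{lemma}

\begin{proof}
We have $P(\|a\|>\sqrt d+t)\le e^{-t^2/2}$. A union bound with $t=\sqrt{2\ell}+1$
gives (D4). Chernoff's bound gives
$P(y>2e^{\ip{a}{x_*}}+t^2\mid a)\le e^{-t^2}$. Hence
$P(m>e^{Ct})\le2e^{-t^2/2}$ for $t\ge1$, and $\exp((\log_+m)^2/C_0^2)$ is
$P$-integrable for large $C_0$. The function in (D2) is also $P$-integrable. The
law of large numbers and Markov's inequality give (D1) and (D2).

For (D3) we use the relative Vapnik--Chervonenkis inequalities
\cite[Theorem~5.1]{BBL}. For a class of sets with shatter coefficient
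$\mathbb S(n)$, each of
\[
 \sup_S\frac{P(S)-P_N(S)}{\sqrt{P(S)}},\qquad
 \sup_S\frac{P_N(S)-P(S)}{\sqrt{P_N(S)}}
\]
exceeds $t$ with probability at most $4\,\mathbb S(2N)e^{-Nt^2/4}$. Here
$\mathbb S(n)\le(n+1)^{2d+2}$. Take $t^2=\delta_N$ and use
$t\sqrt p\le(p+t^2)/2$.
\end{proof}

We call the data \emph{regular} if $N=\infty$, or if (D1)--(D4) hold and $N$
exceeds a sufficiently large constant. The data are assumed regular from now on.
For $x=r\theta$ with $\|\theta\|=1$, put
$\Psi(x)=P_N[\ip a\theta_+e^{\ip ax}]$.

\begin{lemma}[Uniform bounds for the target]\label{lem:target}
For all $x=r\theta$, all unit vectors $v$ and all $K>0$,
\begin{gather}
 P_N\big(\ip ax\ge0,\ |\ip av|\ge1\big)\ge\tfrac1{16},\qquad
 \nabla^2F_N(x)\succeq\tfrac1{16}I_d,\label{eq:convex}\\
 P_N\|\nabla f(x,\cdot)\|^2+\|\nabla^2F_N(x)\|\le Ce^{4r^2},\label{eq:growth}\\
 \ip{\nabla F_N(x)}{\theta}\ge\Psi(x)-C,\qquad \Psi(x)\ge e^r/16,\label{eq:radial}\\
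 \pi_N\big(e^{K\|\cdot\|^2}\big)\le C_K.\label{eq:moments}
\end{gather}
\end{lemma}

\begin{proof}
For \eqref{eq:convex} it suffices to treat $x\ne0$. The event is a disjoint union
of two sets as in (D3). By the symmetry $a\mapsto-a$, its Gaussian measure is
$\bar\Phi(1)>0.15$. This gives the first bound, and the second follows from
$\nabla^2F_N(x)=P_N[aa^\top e^{\ip ax}]$. The bound \eqref{eq:growth} follows
from (D2) and $2r\|a\|\le\|a\|^2/4+4r^2$. Next,
\begin{equation}\label{eq:sample-radial}
 \ip{\nabla f(x,z)}{\theta}\ge\ip a\theta_+e^{\ip ax}-m(z),
\end{equation}
and $P_N(\ip a\theta\ge1)\ge1/16$ by (D3). This gives \eqref{eq:radial}.
Integrating along rays, $F_N(x)\ge e^r/16-Cr$. Since $F_N\le C$ on the unit ball,
\eqref{eq:moments} follows.
\end{proof}

\section{Far-Tail Instability of Decoupled Schemes}\label{sec:far}

The length of a gradient step is governed by the largest projection of a
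covariate in the batch on the direction of $x$. Only a narrow window of
projections separates negligible steps from overshoots.

\begin{lemma}[Window of useful draws]\label{lem:window}
Let $x=r\theta$, $1\le r\le\bar r$, $1\le\Lambda\le\bar r$ and $0<s\le\eta$. Put
\[
 \tau=\eta\bar r^{-3},\qquad t=\frac1r\log_+\frac{\tau}{s\Lambda},\qquad
 h=\frac1r\log\frac{7B\bar r^2\Lambda}{\tau},\qquad
 Z=\max_{j\le B}\ip{a^j}{\theta}.
\]
Suppose that the batch is $\Lambda$-bounded, meaning $m(z^j)\le\Lambda$ for all
$j$.
\begin{enumerate}[label=\textup{(\roman*)}]
\item If $Z\le t$, then $\|D\|\le\tau$ when $t>0$, and $\|D\|\le\Lambda$ when $t=0$.
\item If $Z>t+h$, then $\|D\|\ge6\bar r$.
\end{enumerate}
\end{lemma}

\begin{proof}
Part (i) follows from $\|g\|\le\Lambda e^{rZ_+}$. In (ii) we have
$Z>h\ge1/\bar r$ and $se^{rt}\ge\tau/\Lambda$. By \eqref{eq:sample-radial},
\[
 \|D\|\ge s\Big(\frac{Ze^{rZ}}B-\Lambda\Big)
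 \ge\frac{\tau e^{rh}}{B\bar r\Lambda}-\Lambda=7\bar r-\Lambda\ge6\bar r.\qedhere
\]
\end{proof}

The denominator moves the position $t$ of the window, but it has no effect on the
width $h$. To exploit this, let
\[
 w(x)=(1+\|x\|^2)^{-1/4},\qquad \bar w(x)=\E w(x+\sigma\xi),
\]
and write $w(r)$ for the value of $w$ at radius $r$. Direct calculation gives
$\|\nabla w\|\le w^3/2$, and $w(5r)\le w(r)/2$ for $r\ge2$. Because $d\ge3$, it
also gives $\Delta w\le-w^5/4$. So $\bar w$ is $1$-Lipschitz, and by
\eqref{eq:heat} there is $c_0\in(0,1/8]$ with
\begin{equation}\label{eq:wbar}
 \bar w\le w-2c_0\eta w^5 .
\end{equation}

\begin{proposition}[Far-tail inequality for every scale]\label{prop:far}
There is a constant $C_1$ such that, with
$R_\eta=\exp\big(C_1\sqrt{1+\log(1/\eta)}\big)$,
\[
 \G_sw(x)\le-c_0\eta\,w(x)^5+C\delta_N
 \qquad\text{for all }\|x\|\ge R_\eta\text{ and all }s\in(0,\eta].
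\]
\end{proposition}

\begin{proof}
Use Lemma~\ref{lem:window} with $\bar r=r=\|x\|$ and $\Lambda=e^{C_0\sqrt u}$,
where $u=\log(1/\tau)=\log(1/\eta)+3\log r$. From $r\ge R_\eta$ we get
$u\le4(\log r)^2/C_1$. Taking $C_1$ large therefore makes $r$ as large as we
need, and gives
\[
 \Lambda\le\sqrt r,\qquad h\sqrt u\le Cu^{3/2}/r\le r^{-3/4}.
\]
Let $E_0$ be the event that the batch is $\Lambda$-bounded and $Z\le t$. Let
$E_2$ be the event that it is $\Lambda$-bounded and $Z>t+h$. Let $E_1$ be the
rest, and put $p_i=\PP(E_i)$. By (D1) and (D3),
\begin{equation}\label{eq:p12}
 p_1\le C\big(\bar\Phi(t)-\bar\Phi(t+h)+\tau+\delta_N\big),\qquad
 \bar\Phi(t+h)\le2p_2+C(\tau+\delta_N).
\end{equation}
If $t\ge\sqrt{2u}$, then $\bar\Phi(t)\le\tau$. If $t<\sqrt{2u}$, the bound
$-(\log\bar\Phi)'(v)\le1+v$ for $v\ge0$ gives
$\bar\Phi(t)/\bar\Phi(t+h)\le e^{h(1+t+h)}\le1+Cr^{-3/4}$. In both cases
\begin{equation}\label{eq:ratio}
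 p_1\le Cr^{-3/4}p_2+C(\tau+\delta_N).
\end{equation}

Put $\Xi=\bar w(x-D)-w(x)+2c_0\eta w(x)^5$, so that
$\G_sw(x)=\E\Xi-2c_0\eta w(x)^5$. On $E_1$ we use $\Xi\le1$. On $E_2$ we have
$\|x-D\|\ge5r$, and hence $\Xi\le-w(r)/4$. On $E_0$ there are two cases. If
$t>0$, then \eqref{eq:wbar} gives $\Xi\le\bar w(x-D)-\bar w(x)\le\tau$. If $t=0$,
then $\|D\|\le\sqrt r$, so
\[
 \Xi\le w(x-D)-w(x)+w(x)^5\le C/r .
\]
In this second case \eqref{eq:p12} gives $p_2\ge1/10$, so $\Xi\le Cp_2/r$.
Combining these bounds with \eqref{eq:ratio},
\[
 \E\Xi\le\big(Cr^{-3/4}-\tfrac14w(r)\big)p_2+C(\tau+\delta_N).
\]
For large $r$ the bracket is negative and $C\tau=C\eta r^{-3}\le c_0\eta w(r)^5$.
\end{proof}

For $\rho\ge2$ define the truncation $W_\rho=\min\{w,w(\rho)\}$. It is dominated
by $w$, and it takes its maximum on the ball of radius $\rho$. Hence
\begin{equation}\label{eq:trunc}
 \G_sW_\rho(x)\le
 \begin{cases}
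 \G_sw(x),&\|x\|\ge\rho,\\
 -\tfrac12w(\rho)\,\PP(\|X'\|\ge5\rho),&\|x\|\le\rho .
 \end{cases}
\end{equation}

\begin{theorem}[Transience and slow return]\label{thm:far}
Consider any decoupled scheme with any $\eta\in(0,1]$.
\begin{enumerate}[label=\textup{(\roman*)}]
\item If $N=\infty$, then $\|X_k\|\to\infty$ almost surely, for every initial
law. In particular, no deterministic envelope has an invariant probability
measure.
\item If $N<\infty$, the data are regular and $X_0=x_0\ne0$, then for all $n$,
\[
 \PP\Big(\min_{k\le n}\|X_k\|\le R_\eta\Big)
 \le2\sqrt{\frac{R_\eta}{\|x_0\|}}+C\sqrt{R_\eta}\,\frac{n\log N}{N}.
\]
\end{enumerate}
\end{theorem}

\begin{proof}
(i) Here $\delta_N=0$. By Proposition~\ref{prop:far}, \eqref{eq:trunc} and
\eqref{eq:push}, we have $\G_sW_{R_\eta}\le-\chi$ for a positive function $\chi$
that does not depend on $s$ and is bounded away from zero on each ball. Summing
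gives $\sum_k\E\chi(X_k)\le1$. Thus each ball is visited finitely often.

(ii) Let $T$ be the first time with $\|X_k\|\le R_\eta$. Optional stopping gives
\[
 w(R_\eta)\PP(T\le n)\le\E w(X_{T\wedge n})\le w(x_0)+Cn\delta_N .\qedhere
\]
\end{proof}

Fix $\eta$ and start at radius $64R_\eta$. To enter the ball of radius $R_\eta$
with probability $1/2$, a decoupled scheme needs order $N/\log N$ steps. Up to the
logarithm, this is a full pass through the data.

\section{A Stationary Lower Bound for All Envelopes}\label{sec:lower}

Slow return would be harmless if the chain almost never left the bulk. We now
show that above the threshold it leaves too often.

Throughout this section, $0<\kappa<2$, $0<p<1-\kappa^2/4$ and
$\eta_N(\kappa)\le\eta\le1$. Choose $\epsilon\in(0,1/2)$ and $\gamma$ with
\[
 \frac{\kappa^2}{4(1-\epsilon)}<\gamma<1-p,
 \qquad\text{and put}\qquad
 r_0=\sqrt{2(1-\epsilon)\log\ell},\quad R=e^{C_0\sqrt\ell}.
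\]
Both $R$ and $1/\eta$ are $N^{o(1)}$, and $R\ge\max\{R_\eta,5r_0\}$ for large $N$.
Between the radii $r_0$ and $R$, a scale either gives no useful restoring force
or risks an overshoot.

\begin{lemma}[Intermediate region]\label{lem:dichotomy}
For $r_0\le\|x\|\le R$ and $s\in(0,\eta]$, at least one of the following holds:
\[
 \G_sw(x)\le-c_0\eta\,w(x)^5,\qquad\text{or}\qquad\PP(\|D\|\ge6R)\ge N^{-\gamma}.
\]
\end{lemma}

\begin{proof}
Use Lemma~\ref{lem:window} with $\bar r=\Lambda=R$. By (D1), the batch fails to
be $\Lambda$-bounded with probability at most $C/N$. Also
$\log(1/\tau)=O(\sqrt{\ell\log\ell})$.

Suppose $t\ge\ell^{1/3}$. By (D3),
$\PP(\|D\|>\tau)\le C(e^{-\ell^{2/3}/2}+\delta_N)\le\tau$. Hence
$\E\bar w(x-D)\le\bar w(x)+2\tau$. Since $2\tau\le c_0\eta w(R)^5$, the first
alternative follows from \eqref{eq:wbar}.

Suppose $t<\ell^{1/3}$. We have
$h\le(\kappa\sqrt{\ell\log\ell}+C\sqrt\ell)/r_0$, and therefore
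\[
 \frac{(t+h)^2}2\le\Big(\frac{\kappa^2}{4(1-\epsilon)}+o(1)\Big)\ell .
\]
By (D3) and the choice of $\gamma<1$,
$\PP(\|D\|\ge6R)\ge\frac12\bar\Phi(t+h)-C\delta_N\ge N^{-\gamma}$.
\end{proof}

Inside radius $r_0$, even the untamed drift is too weak to hold the chain for a
time polynomial in $N$.

\begin{lemma}[Exit from the bulk]\label{lem:exit}
With probability tending to one over the data, the following holds for all $\eta$
as above. There is an integer $1\le n_1\le1/\eta$ such that every decoupled
scheme satisfies
\[
 \PP\Big(\max_{1\le j\le n_1}\|X_{k+j}\|>r_0\ \Big|\ \mathcal F_k\Big)\ge N^{-o(1)}
 \qquad\text{on }\{\|X_k\|\le r_0\}.
\]
\end{lemma}

\begin{proof}
Put $\Gamma(z)=\|a\|(e^{r_0\|a\|}+y)$. Then
$P[\Gamma]\le Cr_0^de^{r_0^2/2}=\ell^{1-\epsilon+o(1)}$. By Markov's inequality,
$P_N[\Gamma]\le M:=\ell^{1-\epsilon/2}$ with probability tending to one. Since
$Mr_0^2=o(\ell)$, it suffices to prove the lower bound $e^{-CMr_0^2}$.

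If $\eta M>1$, take $n_1=1$ and apply \eqref{eq:push}. Otherwise take
$n_1=\lfloor1/(\eta M)\rfloor$, so that $1/(2M)\le n_1\eta\le1/M$. Let
$\Gamma(U)$ be the average of $\Gamma$ over a batch. Inside the ball, each
gradient step has length at most $\eta\Gamma(U)$. The events
\[
 \Big\{\eta\sum_{j=1}^{n_1}\Gamma(U_{k+j})\le2\Big\},\qquad
 \Big\{\sigma\Big\|\sum_{j=1}^{n_1}\xi_{k+j}\Big\|>2r_0+2\Big\}
\]
are independent of each other and of $\mathcal F_k$. Their probabilities are at
least $1/2$ and $e^{-CMr_0^2}$. If both occur, the chain cannot stay in the ball.
\end{proof}

\begin{theorem}[Failure above the threshold]\label{thm:lower}
Let $0<\kappa<2$ and $0<p<1-\kappa^2/4$. With probability tending to one over the
data, the following holds simultaneously for all $\eta\in[\eta_N(\kappa),1]$, all
decoupled schemes and all initial laws:
\begin{equation}\label{eq:occupation}
 \limsup_{n\to\infty}\ \bar\mu_n\big(\|x\|\le\sqrt{\log\log N}\big)\le N^{-p}.
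\end{equation}
In particular, every invariant probability measure $\mu$ of \eqref{eq:det}, for
any envelope, satisfies $\dBL(\mu,\pi_N)\ge1-C/\log N$.
\end{theorem}

\begin{proof}
Put $V=W_{r_0}+\Omega W_R$ with $\Omega=8N^\gamma/w(R)=N^{\gamma+o(1)}$. We claim
that for every $s\in(0,\eta]$,
\begin{equation}\label{eq:three}
 \G_sV(x)\le
 \begin{cases}
 -\frac12w(r_0)\,\PP(\|X'\|\ge5r_0),&\|x\|\le r_0,\\
 -c_0\eta\,w(x)^5,&r_0<\|x\|\le R,\\
 C\Omega\delta_N,&\|x\|>R.
 \end{cases}
\end{equation}
The first line follows from \eqref{eq:trunc}, and the third from
\eqref{eq:trunc} and Proposition~\ref{prop:far}. For the second, apply
Lemma~\ref{lem:dichotomy}. Its first alternative suffices, because
$\G_sW_R(x)\le0$. Under its second alternative, \eqref{eq:push} gives
$\PP(\|X'\|\ge5R)\ge N^{-\gamma}/2$. Then $\Omega\G_sW_R(x)\le-2$, while
$\G_sW_{r_0}(x)\le1$.

By \eqref{eq:three},
\begin{multline*}
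 \tfrac12w(r_0)\,\PP(\|X_k\|\le r_0,\ \|X_{k+1}\|\ge5r_0)
 +c_0\eta\,w(5r_0)^5\,\PP(r_0<\|X_k\|<5r_0)\\
 \le\E V(X_k)-\E V(X_{k+1})+C\Omega\delta_N .
\end{multline*}
Both coefficients on the left are $N^{-o(1)}$, and $V$ is bounded. Put
$e_k=\PP(\|X_k\|\le r_0<\|X_{k+1}\|)$. An exit lands either at radius at least
$5r_0$ or in the annulus $r_0<\|x\|<5r_0$. Averaging over $k$ therefore gives
\[
 \limsup_{n\to\infty}\frac1n\sum_{k<n}e_k\le N^{\gamma-1+o(1)}.
\]
Lemma~\ref{lem:exit} gives
$\PP(\|X_k\|\le r_0)\le N^{o(1)}\sum_{j=k}^{k+n_1-1}e_j$, where $n_1=N^{o(1)}$.
Since $\gamma-1<-p$ and $r_0\ge\sqrt{\log\ell}$, this proves
\eqref{eq:occupation}.

For the last claim, start the chain from $\mu$ and use
$H(x)=\min\{1,(\sqrt{\log\ell}-\|x\|)_+\}$. Then $\mu(H)\le N^{-p}$, while
$\pi_N(H)\ge1-C/\ell$ by \eqref{eq:moments}.
\end{proof}

\begin{remark}[A version with quartic growth]\label{rem:quartic}\upshape
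The bound \eqref{eq:occupation} does not rely on exponential growth at infinity.
Take $B=1$. Replace $e^u$ in the loss by the convex $C^2$ function $\varphi$ that
equals $e^u$ for $|u|\le N^4$ and has $\varphi''(u)=e^{\pm N^4}(u/N^4)^2$ for
$\pm u>N^4$. Then $\varphi''\asymp1+u^2$, and the covariates span $\R^d$. So the
empirical risk satisfies Assumptions 3.1--3.3 of \cite{ZC} with growth exponent
$2$, with constants that depend on the data.

By (D4), the oracle is unchanged for $\|x\|\le N^3$. For $\|x\|>N^3$, choose a
unit vector $v\perp x$. The point $x-D$ lies on the line $x+\R a$, so
$\|x-D\|\ge\|x\||\ip av|/\|a\|$. Thus $\|x-D\|\ge N^2$ unless
$|\ip av|\le2\sqrt\ell/N$. By (D3), this slab has $P_N$-measure at most
$C\delta_N$. Hence $\G_sw(x)\le C\delta_N$. So \eqref{eq:three} still holds, and
\eqref{eq:occupation} follows as before.
\end{remark}

\section{A Matching Local Hard Envelope}\label{sec:upper}

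\subsection{Comparison with the Langevin diffusion}

Both upper bounds concern chains of the form
\begin{equation}\label{eq:generic}
 X_{k+1}=X_k-D(X_k,U_{k+1})+\sigma\xi_{k+1},\qquad X_0=x_0,
\end{equation}
where $D$ is continuous in $x$ and $\|D\|\le1$. Such a chain is Feller and has a
positive transition density, so it has at most one invariant law. If
$(\bar\mu_n)$ is tight, the Krylov--Bogoliubov argument shows that this law
exists and is the weak limit of $\bar\mu_n$.

\begin{lemma}[Bias from local contraction]\label{lem:compare}
Let $\mathcal X,\mathcal Y\subset\R^d$ be Borel sets, let $c_1=1/256$, and let
$\omega\ge0$. Suppose that for $x\in\mathcal X$, $x'\in\mathcal Y$ and $v=x-x'$,
\begin{equation}\label{eq:contract}
 \E\|v-D(x,U)+\eta\nabla F_N(x')\|^2
 \le\|v\|^2-c_1\eta\min\{\|v\|^2,\|v\|\}+\eta\omega(1+\|v\|)e^{8\|x'\|^2}.
\end{equation}
Then the chain \eqref{eq:generic} satisfies
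\[
 \dBL(\bar\mu_n,\pi_N)^2\le C\Big(\eta+\omega
 +\frac{\sqrt{\bar\mu_n(\mathcal X^c)+\pi_N(\mathcal Y^c)}}{\eta}
 +\frac{1+\|x_0\|}{n\eta}\Big).
\]
\end{lemma}

\begin{proof}
Let $(Y_t)$ be the stationary Langevin diffusion with drift $-\nabla F_N$ and law
$\pi_N$. Take it independent of the batches, and let its noise increment over
$[k\eta,(k+1)\eta]$ be $\sigma\xi_{k+1}$. With $v_k=X_k-Y_{k\eta}$ we have
$v_{k+1}=\tilde v_k+J_k$, where
\[
 \tilde v_k=v_k-D(X_k,U_{k+1})+\eta\nabla F_N(Y_{k\eta}),\qquad
 J_k=\int_{k\eta}^{(k+1)\eta}\big(\nabla F_N(Y_t)-\nabla F_N(Y_{k\eta})\big)\dd t .
\]
By \eqref{eq:growth} and \eqref{eq:moments}, $\E\|Y_t-Y_0\|^4\le Ct^2$ for
$t\le1$. The same two bounds and the Cauchy--Schwarz inequality then give
$\E\|J_k\|^2\le C\eta^3$.

Put $\Theta(v)=\sqrt{1+\|v\|^2}$ and $q_k=\E\min\{\|v_k\|^2,1\}$. By convexity,
$\Theta(v_{k+1})\le\Theta(\tilde v_k)+\min\{\|v_{k+1}\|,1\}\|J_k\|$. Young's
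inequality gives
\[
 \E\Theta(v_{k+1})\le\E\Theta(\tilde v_k)+\tfrac18c_1\eta q_{k+1}+C\eta^2 .
\]
On $\{X_k\in\mathcal X,\,Y_{k\eta}\in\mathcal Y\}$, combine \eqref{eq:contract}
with $\Theta(\tilde v)\le\Theta(v)+(\|\tilde v\|^2-\|v\|^2)/(2\Theta(v))$. On the
complement, whose probability we call $b_k$, use
$\Theta(\tilde v_k)\le\Theta(v_k)+1+\|\nabla F_N(Y_{k\eta})\|$ and the
Cauchy--Schwarz inequality. This yields
\[
 \E\Theta(\tilde v_k)\le\E\Theta(v_k)-\tfrac14c_1\eta q_k+C\big(\eta\omega+\sqrt{b_k}\big).
\]
Add the two displays and sum over $k<n$. Use $q_n\le1$,
$\E\Theta(v_0)\le C(1+\|x_0\|)$ and the concavity of the square root. The claim
follows because $\dBL(\bar\mu_n,\pi_N)^2\le n^{-1}\sum_{k<n}q_k$.
\end{proof}

\subsection{Accuracy below the threshold}

We use the local hard template of \cite{ZC}, with
\begin{equation}\label{eq:envelope}
 A_\eta(x)=\big(\bar A(x)-\eta^{-\alpha}\big)_+,\qquad
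 \bar A(x)=m_N\exp\Big(\max_{i\le N}\ip{a_i}{x}_+\Big),\qquad
 m_N=\max_{i\le N}m(z_i).
\end{equation}
Evaluating $\bar A$ requires only $m_N$ and the vertices of the convex hull of
the covariates.

\begin{theorem}[Sharpness of the threshold]\label{thm:upper}
Let $\kappa>2$ and $2/\kappa<\alpha<1$. For regular data with $N<\infty$ and all
$\eta\in[1/N,\eta_N(\kappa)]$, the chain \eqref{eq:det} with envelope
\eqref{eq:envelope} has a unique invariant law $\mu$, and
\[
 \dBL(\mu,\pi_N)\le C\sqrt\eta\,\log^8N=o(1).
\]
\end{theorem}

\begin{proof}
The scale is $s(x)=\min\{\eta,\eta^{1-\alpha}/\bar A(x)\}$. Since
$\|g\|\le\bar A$, we have $\|D\|\le\eta^{1-\alpha}$, which is eventually smaller
than any negative power of $\ell$. Choose $\epsilon\in(0,1)$ with
$2\sqrt{1+\epsilon}<\alpha\kappa$, and put $r_1=\sqrt{2(1+\epsilon)\log\ell}$.
Write $x=r\theta$.

\emph{Step 1: the safe region.} Taking $u=2\ell$ in (D1) gives
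$m_N\le e^{C\sqrt\ell}$. By (D4), for $r\le r_1$,
\[
 \log\bar A(x)\le\big(2\sqrt{1+\epsilon}+o(1)\big)\sqrt{\ell\log\ell}\le\alpha\log(1/\eta).
\]
Hence $s(x)=\eta$ for $r\le r_1$.

\emph{Step 2: the restoring force.} We claim that for $r\ge r':=r_1-2$,
\begin{equation}\label{eq:force}
 \Psi\ge\ell^{1+\epsilon/2},\qquad\ip{\nabla F_N}{\theta}\ge\tfrac12\Psi,\qquad
 \E\|g\|\le C\sqrt\ell\,\Psi,\qquad s\Psi\ge N^{-3}.
\end{equation}
By (D3), $\Psi\ge e^{r'^2}P_N(\ip a\theta\ge r')\ge\ell^{1+\epsilon-o(1)}$. With
\eqref{eq:radial}, this gives the first two bounds. The third follows from (D2),
(D4) and $P_N[e^{\ip ax}]\le e^r+\Psi\le17\Psi$. Finally,
$\max_i\ip{a_i}\theta\ge1$ by (D3), so $\Psi\ge\bar A/(Nm_N)\ge\bar A/N^2$. Thus
$s\Psi\ge\eta/N^2\ge N^{-3}$.

\emph{Step 3: confinement.} Put $\vartheta=\ell^{1+\epsilon/4}$ and
\[
 \psi(r)=e^{-\vartheta(r_1-1-r)_+}\max\Big\{1,\frac{N^8}{1+r}\Big\}^{2d},\qquad
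 V(x)=\int_0^{\|x\|}u\,\psi(u)\dd u .
\]
Then $\psi\le N^{16d}$ and $\log\psi$ is $\vartheta$-Lipschitz. So $\psi$ changes
by a factor at most $2$ over distances at most $2\ell^{-2}$. Moreover
\[
 \psi(r)\le1/N\quad(r\le r_1-2),\qquad r\psi(r)\ge\max\{r,N^8/2\}\quad(r\ge r_1).
\]
We have $\nabla V=\psi(r)x$ and $\Delta V=\psi\,(d+r(\log\psi)')$. The last
expression is nonpositive for $r_1-1<r<N^8-1$, and equals $d$ for $r>N^8-1$.
Hence, almost everywhere,
\[
 \|\nabla^2V\|\le\ell^2\psi,\qquad
 \Delta V\le2\vartheta r_1\psi\,\one_{\{r<r_1-1\}}+d .
\]
For $r\ge r_1-2$, Taylor's formula, \eqref{eq:force} and
$\E\|D\|^2\le\eta^{1-\alpha}s\,\E\|g\|$ give
\begin{equation}\label{eq:gradstep}
 \E V(x-D)-V(x)\le-\tfrac12s\Psi r\psi(r)+\ell^2\psi(r)\E\|D\|^2
 \le-\tfrac14s\Psi r\psi(r).
\end{equation}
For $r<r_1-2$, the left side is at most $2r_1\psi(r)\le1$.

For the Gaussian increment we use \eqref{eq:heat}. The event
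$\sigma\|\xi\|>\ell^{-2}$ has probability at most
$C\exp(-c/(\eta\ell^4))\le N^{-17d}$. Off this event, $\Delta V$ is evaluated
within distance $2\ell^{-2}$ of $x$. Therefore
\begin{equation}\label{eq:noisestep}
 \E V(X')-\E V(x-D)\le C\eta\vartheta r_1\psi(r)\one_{\{r\le r_1\}}+C .
\end{equation}
The first term on the right is bounded for $r<r_1-2$. For $r_1-2\le r\le r_1$ it
is absorbed by \eqref{eq:gradstep}, since there $s=\eta$ and
$\Psi\ge\ell^{\epsilon/4}\vartheta$. Altogether,
\[
 \G_{s(x)}V(x)\le C-\tfrac14N^{-3}\max\{r,N^8/2\}\,\one_{\{r>r_1\}} .
\]
Summing along the chain shows that $(\bar\mu_n)$ has bounded first moments, so it
is tight. It also gives $\limsup_n\bar\mu_n(\|x\|>r_1)\le CN^{-5}$.

\emph{Step 4: comparison.} For $\|x\|\le r_1$ we have $D=\eta g$. By
\eqref{eq:convex} and \eqref{eq:growth},
\[
 \E\|v-D(x,U)+\eta\nabla F_N(x')\|^2
 \le(1-\eta/8)\|v\|^2+C\eta^2\big(e^{4r_1^2}+e^{4\|x'\|^2}\big).
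\]
Since $e^{4r_1^2}\le\ell^{16}$, Lemma~\ref{lem:compare} applies with
$\mathcal X=\{\|x\|\le r_1\}$, $\mathcal Y=\R^d$ and $\omega=C\eta\ell^{16}$. Let
$n\to\infty$ and use $N^{-5/2}/\eta\le\eta$.
\end{proof}

The threshold has a simple reading. The potential is about $e^{r^2/2}$ at radius
$r$. A barrier that outlasts a return time of order $N$ must therefore reach
radius $\sqrt{2\log\log N}$. The largest covariate has norm about
$\sqrt{2\log N}$. At that radius the largest sampled gradient is thus about
$\exp(2\sqrt{\log N\log\log N})$, and the critical stepsize is its reciprocal.
The range $\alpha<1/2$ used in \cite{ZC} suffices in Theorem~\ref{thm:upper} when
$\kappa>4$. To approach $\kappa=2$ we take $\alpha$ close to $1$.

\section{Uniform Accuracy of the Gradient-Dependent Denominator}\label{sec:gd}

The rule \eqref{eq:gd} has the mean shift identified in \cite{ZC}. In this model
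the shift is small, and the transformed oracle is still monotone.

\begin{theorem}[Bias bound independent of the sample size]\label{thm:gd}
Let $B=1$ and $0<\alpha<1$. There are constants $\eta_0,C>0$ such that the
following holds for all regular data, including $N=\infty$, and all
$\eta\le\eta_0$. The chain \eqref{eq:gd} started at $x_0$ satisfies
\[
 \dBL(\bar\mu_n,\pi_N)\le C\Big(\eta^{\min\{\alpha,1/2\}}+\sqrt{\frac{1+\|x_0\|}{n\eta}}\Big).
\]
It has a unique invariant law $\mu$, and
$\dBL(\mu,\pi_N)\le C\eta^{\min\{\alpha,1/2\}}$.
\end{theorem}

\begin{proof}
Put $\lambda=\eta^\alpha$ and
$T(x,z)=\nabla f(x,z)/(1+\lambda\|\nabla f(x,z)\|)$. Let $D=\eta T$ and
$\bar T(x)=P_N[T(x,\cdot)]$. Then $\|D\|\le1$. Also $T(x,z)=a\,\phi_z(\ip ax)$
for a scalar function $\phi_z$ with
\[
 \phi_z'(u)=\frac{e^u}{(1+\lambda\|a\||e^u-y|)^2},\qquad
 0\le\eta\|a\|^2\phi_z'(u)\le L(z):=\eta\|a\|^2y+\eta^{1-\alpha}\|a\| .
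\]
The upper bound uses $e^u\le y+|e^u-y|$. Hence, with $v=x-x'$,
\[
 \|D(x,z)-D(x',z)\|^2\le L(z)\ip{v}{D(x,z)-D(x',z)},
\]
and the inner product is nonnegative. By (D2), $P_N(L>1/2)\le C\eta^2$. Therefore
\begin{equation}\label{eq:cocoercive}
 2\,\E\|D(x,U)-D(x',U)\|^2\le\eta\ip{v}{\bar T(x)-\bar T(x')}+C\eta^2 .
\end{equation}

By (D1), there is a constant $K$ with $P_N(m>K)\le1/32$. Put
$\rho=K^{-1}\log(1/(K\lambda))$. If $\|x\|\le\rho$ and $m(z)\le K$, then
$\lambda\|\nabla f(x,z)\|\le1$. If also $\ip ax\ge0$, then
$\phi_z'(\ip ax)\ge1/4$. So \eqref{eq:convex} gives $\nabla\bar T\succeq I_d/128$
on the ball of radius $\rho$, and $\nabla\bar T\succeq0$ everywhere. Integrating
along the segment from $x'$ to $x$,
\begin{equation}\label{eq:monotone}
 \ip{v}{\bar T(x)-\bar T(x')}\ge\tfrac1{128}\min\{\|v\|^2,\|v\|\}
 \qquad\text{for }\|x'\|\le\rho-1 .
\end{equation}
Integrating from the origin instead gives
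$\ip{x}{\bar T(x)}\ge\|x\|(\min\{\|x\|,\rho\}/128-C)$. If $\eta_0$ is small, then
$\rho$ is large and $\E\|X'\|^2\le\|x\|^2-2\eta\|x\|+C$. Thus $(\bar\mu_n)$ is
tight.

By \eqref{eq:growth}, $\|\nabla F_N(x')-\bar T(x')\|\le C\lambda e^{4\|x'\|^2}$.
Write
\[
 v-D(x,U)+\eta\nabla F_N(x')
 =v-\big(D(x,U)-D(x',U)\big)+\eta\big(\nabla F_N(x')-T(x',U)\big).
\]
Expand the square and apply \eqref{eq:growth}, \eqref{eq:cocoercive} and
\eqref{eq:monotone}. For $\|x'\|\le\rho-1$, the second moment is at most
\[
 \|v\|^2-\tfrac{\eta}{128}\min\{\|v\|^2,\|v\|\}+C\eta(\lambda\|v\|+\eta)e^{4\|x'\|^2}.
\]
For $b\ge0$ we have
$b\|v\|\le\frac1{256}\min\{\|v\|^2,\|v\|\}+64(1+\|v\|)b^2$. So
\eqref{eq:contract} holds with $\mathcal X=\R^d$,
$\mathcal Y=\{\|x'\|\le\rho-1\}$ and $\omega=C(\eta+\lambda^2)$. By
\eqref{eq:moments}, $\pi_N(\mathcal Y^c)\le Ce^{-(\rho-1)^2}\le C\eta^4$.
Lemma~\ref{lem:compare} gives the first bound, and letting $n\to\infty$ gives the
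second.
\end{proof}

\section{Discussion}\label{sec:discussion}

In this model the mean shift of \eqref{eq:gd} costs a power of $\eta$, uniformly
in $N$. Removing the shift by a deterministic denominator forces the stepsize to
vanish faster than every negative power of $\log N$. No proxy, threshold
calibration or hybrid tail rule avoids this. The statement concerns long-run
behavior as $N\to\infty$. A chain started in the bulk may look accurate for a
long time, and we make no numerical claim about the sample sizes at which the
separation becomes visible.

The lower bounds cover scalar denominators that are at least one, with uniform
sampling and a fixed batch size. They do not cover projections, added confining
drifts, control variates or importance sampling of the data. These devices change
more than the denominator, and they are the natural candidates for keeping an
unbiased oracle at larger stepsizes.

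Three questions remain open. We do not treat the window $\kappa=2+o(1)$. The
lower bounds use $d\ge3$ through \eqref{eq:wbar}, and we have not determined the
threshold for $d\le2$. Finally, the threshold is sharp, but we do not claim that
the powers of $\eta$ in Theorems~\ref{thm:upper} and~\ref{thm:gd} are optimal.

\end{document}
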